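\documentclass[3p,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\F{\mathcal{F}}
\def\L{\mathcal{L}}
\def\sumi{\sum_{i=1}^n}
\def\cx{\le_{\mathrm{cx}}}

\begin{document}
\begin{frontmatter}

\title{Completing risk markets with law-invariant agents:
Norm convergence of prices and the cost of incompleteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khajepour, Pritchard, Ralph and Zakeri (2025) showed that when a market of agents
with coherent risk measures is completed along a filtration, its prices approach
the set of complete-market prices in the weak* topology of $\L_q$. We prove that
the market price approaches this set in the norm of $\L_s$ for every $s<q$,
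provided each risk set is a finite intersection of half-spaces and of sets that
are solid for the convex order under some equivalent probability. This allows
heterogeneous beliefs, and covers CVaR, spectral and good-deal risk measures and,
on atomless spaces, law-invariant ones in general. The conclusion can fail for
$s=q$ and for general risk sets. For law-invariant agents with a common belief on
an atomless space, whose rescaled untraded risks have convergent conditional
quantiles, we also determine the first-order term of the welfare loss. The
optimization problem that gives this term selects the limiting prices.
\end{abstract}
\end{frontmatter}

\section{Introduction and background}

Markets for risk are usually built in stages. Contracts on broad events come
first, and contracts on finer events are added later. A market designer therefore
needs to know how much welfare is still missing at each stage, and whether the
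quoted prices are a good guide to those of a complete market.

For agents with coherent risk measures \cite{ADEH}, Ralph and Smeers \cite{RS}
described the complete market as a single optimization problem over the
intersection of the agents' risk sets. Unconstrained risk sharing among
law-invariant agents is treated in \cite{JST,FS}, and with heterogeneous beliefs
in \cite{AS,Liebrich}. Blier-Wong and Lauzier \cite{BL} allow constraints on
allocations that are preserved when a share is reduced in the convex order. The
requirement that trades be measurable with respect to a given $\sigma$-field is
in general not of this kind.

The closest work is that of Khajepour, Pritchard, Ralph and Zakeri \cite{KPRZ},
whose model we use. They complete a market along a filtration and show that
welfare improves at each step. Their main limit result \cite[Theorem 4]{KPRZ}
says that the set of prices is upper semicontinuous at the complete market in the
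weak* topology. This controls the price of any one payoff fixed in advance. But
the instruments on offer change at every stage, and the theorem allows some traded
claim with payoff in $[-1,1]$ to be mispriced by a fixed amount at arbitrarily late
stages. It also gives no rate, and does not say which complete-market price is
approached when there are several.

We address these three points. Theorem \ref{th:norm} replaces weak* convergence
of the market price by norm convergence. Its only additional hypothesis is that
each risk set is cut out by finitely many half-spaces and sets solid for the
convex order, possibly under different beliefs. All the risk measures used in the
examples of \cite{KPRZ} qualify, and the hypothesis cannot be dropped.
Proposition \ref{prop:rate} gives a price error bound with a sharp exponent, for
spectral risk measures under a common belief and two boundedness conditions.
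Theorem \ref{th:first} gives the first-order welfare loss and selects the limiting
prices. It needs a common belief, an atomless space and a regularity condition,
which holds for Sobolev endowments on dyadic grids.

Visintin \cite{Visintin} and Balder \cite{Balder} deduce strong from weak
convergence under extreme point conditions, which rule out oscillation. In our
setting prices may keep oscillating, and we show that the oscillation can be
reproduced, up to a small error, by exact complete-market prices. To do so we
create a strict gap in a convex-order constraint before correcting small errors.
A related device is used in martingale transport \cite{BJMP}. Theorem
\ref{th:first} follows the ideas of two-scale convergence \cite{Allaire} and of
selection by a higher-order variational limit \cite{AB}. Proposition
\ref{prop:rate} applies a quantitative Hardy--Littlewood inequality of a known type
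(see e.g.\ \cite{Lemou}), which we prove in the form needed.

Section \ref{sec:het} sets out the model, states the norm convergence theorem and
gives examples that mark its limits. Section \ref{sec:common} treats rates and
price selection under a common belief. The two theorems are proved in the
appendices.

\section{Incomplete Risk Markets: heterogeneous beliefs}
\label{sec:het}

\subsection{Preliminaries}

Let $(\Omega,\F,P)$ be any probability space, let $1\le p<\infty$, and let
$p^{-1}+q^{-1}=1$. There are $n\ge2$ agents. Agent $i$ has a liability
$Z_i\in\L_p$, and $Z=\sumi Z_i$ is the total liability. The payoffs that can be
traded at stage $m$ are those in $\L_p(\F_m)$, where $(\F_m)$ is a filtration
generating $\F$. We write $E_m=E[\,\cdot\,|\F_m]$. By martingale convergence,
$E_mW\to W$ in $\L_p$ for $W\in\L_p$, and likewise in $\L_1$.

Let $D_0=\{Y\in\L_1:Y\ge0,\ E[Y]=1\}$. Agent $i$ has a risk set
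$D_i\subseteq D_0$ and the risk measure $r_i(X)=\max\{E[XY]:Y\in D_i\}$.

\medskip
{\bf Assumptions.} As in \cite{KPRZ}, two conditions are always in force.
\begin{enumerate}
\item Each $D_i$ is convex, closed in $\L_1$ and bounded in $\L_q$.
\item The sets $D_1,\dots,D_n$ have a common element.
\end{enumerate}

A sequence $(Y^k)$ bounded in $\L_q$ \emph{converges weakly} to $Y$ if
$E[WY^k]\to E[WY]$ for all $W\in\L_p$; it suffices to test bounded $W$. A sequence
bounded in $\L_q$ is uniformly integrable, so it has a weakly convergent
subsequence. Each $D_i$ contains the weak limits of its sequences.

For nonnegative random variables with equal means, the convex order $X'\cx X$
means that $E[(X'-t)_+]\le E[(X-t)_+]$ for all $t\ge0$. Equivalently,
$E[\phi(X')]\le E[\phi(X)]$ for all continuous convex $\phi$. A \emph{belief} is a
density $\theta\in D_0$ with $\theta>0$. Put
\[
 H_\theta(Y,t)=E[(Y-t\theta)_+]\qquad(Y\in D_0,\ t\ge0).
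\]
This function is $1$-Lipschitz in $t$ and is at least $(1-t)_+$. The inequality
$H_\theta(Y',\cdot)\le H_\theta(Y,\cdot)$ says that $Y'/\theta\cx Y/\theta$ under
the probability $\theta\,dP$.

\begin{definition}
A set $K\subseteq D_0$ is \emph{$\theta$-solid} if it is closed in $\L_1$ and
contains every $Y'\in D_0$ such that $H_\theta(Y',\cdot)\le H_\theta(Y,\cdot)$ for
some $Y\in K$. A risk set is \emph{finitely specified} if it is the intersection
of $D_0$ with finitely many sets, each of which is either $\theta$-solid for some
belief $\theta$ or a half-space $\{Y\in\L_q:E[fY]\le c\}$ with $f\in\L_p$.
\end{definition}

The beliefs may vary between agents and within one risk set. Half-spaces can be
used, for instance, to calibrate a risk set to observed asset prices.

\begin{example}
\label{ex:div}
Let $\Phi$ be any family of continuous convex functions on $[0,\infty)$. We call
\[
 \{Y\in D_0:E[\theta\,\phi(Y/\theta)]\le c_\phi\ \text{ for all }\phi\in\Phi\}
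\]
a set of \emph{divergence type}. It is closed by Fatou's lemma, and hence
$\theta$-solid. The choice $\phi(y)=(y-\beta^{-1})_+$, $c_\phi=0$ gives
$\mathrm{CVaR}_\beta$, and $\phi(y)=y^2$ gives the good-deal measure. A
\emph{spectral} risk set (written for $\theta=1$) is
\[
 \{Y\in D_0:E[Y1_A]\le g(P(A))\ \text{ for all }A\in\F\},
\]
where the distortion $g$ is continuous, concave and nondecreasing, with $g(0)=0$
and $g(1)=1$. It is also of divergence type, since by conjugate duality its
constraints amount to $E[(Y-t)_+]\le\max_u(g(u)-tu)$ for all $t\ge0$. These say
that $Y\cx g'(U)$ for a uniform variable $U$.
\end{example}

\begin{example}
Let $P$ be atomless, and suppose that $r_i(X)$ depends only on the law of $X$
under $\theta\,dP$. Take quantile functions $F^{-1}$ under that probability. By
separation and the Hardy--Littlewood inequality, $Y\in D_0$ belongs to $D_i$
exactly when $\int_0^1F_X^{-1}F_{Y/\theta}^{-1}\,du\le r_i(X)$ for every bounded
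$X$. The integral increases with $Y/\theta$ in the convex order. This gives the
standard fact that a law-invariant risk set is $\theta$-solid.
\end{example}

\subsection{The social optimization problem}

The least total risk at stage $m$ is
\[
 v_m=\inf\Big\{\sumi r_i(Z_i-W_i):W_i\in\L_p(\F_m),\ \sumi W_i=0\Big\}.
\]
The minimax argument in the proof of \cite[Theorem 3]{KPRZ} shows that
\begin{equation}
 v_m=\max\Big\{\sumi E[Z_iY_i]:Y_i\in D_i,\ E_mY_1=\dots=E_mY_n\Big\}.
 \label{eq:dual}
\end{equation}
For the complete market this becomes
\begin{equation}
 v_\infty=\max\Big\{E[ZY]:Y\in\bigcap_{i=1}^nD_i\Big\}.
 \label{eq:complete}
\end{equation}
The difference $v_m-v_\infty\ge0$ is the welfare lost through incompleteness.

If $(Y_1,\dots,Y_n)$ is optimal in \eqref{eq:dual}, we call $Y_i$ the
\emph{private price} of agent $i$, and $\pi=E_mY_i$ the \emph{market price}. Let
$\Pi(m)$ be the set of market prices at stage $m$, and let $\Pi(\infty)$ be the
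optimal set of \eqref{eq:complete}.

\medskip
{\bf Interpretation.} A traded payoff $W$ costs $E[W\pi]$. When $\F_m$ is
generated by a partition into bundles, $\pi$ equals on each bundle its price
divided by its probability. Private prices also value payoffs that cannot be
traded.

\medskip
The next lemma is a sequential form of \cite[Theorem 4]{KPRZ}.

\begin{lemma}
\label{lem:weak}
Let $m_k\to\infty$, and let $(Y_1^k,\dots,Y_n^k)$ be optimal in \eqref{eq:dual} at
stage $m_k$, with market price $\pi^k$. If $\pi^k\to Y$ weakly, then
$Y_i^k\to Y$ weakly for every $i$, and $Y\in\Pi(\infty)$.
\end{lemma}

\begin{proof}
For $W\in\L_p$ we have $E[W(Y_i^k-\pi^k)]=E[(W-E_{m_k}W)Y_i^k]\to0$. Hence
$Y_i^k\to Y$ weakly, $Y\in\bigcap_iD_i$, and $E[ZY]=\lim_kv_{m_k}\ge v_\infty$.
\end{proof}

\subsection{Norm convergence of market prices}

Our main result places no further condition on the probability space, the
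filtration or the endowments. The complete-market price need not be unique.

\begin{theorem}
\label{th:norm}
If every risk set is finitely specified, then for each $1\le s<q$,
\[
 \sup_{\pi\in\Pi(m)}\ \inf_{Y\in\Pi(\infty)}\|\pi-Y\|_s\longrightarrow0
 \qquad\text{as }m\to\infty .
\]
\end{theorem}

The proof is in \ref{app:norm}. In terms of payoffs, the theorem says that
pricing errors vanish uniformly.

\begin{corollary}
Let every risk set be finitely specified, and let $\pi_m\in\Pi(m)$. There are
complete-market prices $Y^m\in\Pi(\infty)$ such that
\[
 \sup\big\{|E[W\pi_m]-E[WY^m]|:|W|\le1\big\}\to0 .
\]
If $\Pi(\infty)=\{Y_0\}$, then $\pi_m\to Y_0$ in $\L_s$ for all $1\le s<q$.
\end{corollary}

\begin{proof}
The supremum equals $\|\pi_m-Y^m\|_1$, so Theorem \ref{th:norm} gives both claims.
\end{proof}

The next two examples show that neither the hypothesis on the risk sets nor the
restriction $s<q$ can be removed. Both use $\Omega=[0,1]$ with Lebesgue measure and
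the dyadic filtration $\F_m=\sigma(\varepsilon_1,\dots,\varepsilon_m)$, where
$\varepsilon_k$ is the $k$th Rademacher function. Example \ref{ex:source} below
shows that the market price cannot be replaced by the private prices.

\begin{example}
Let $p=1$, $Z_1=\sum_{l\ge1}2^{-l}\varepsilon_{2l}$ and $Z_2=0$. Put
\[
 D_1=\Big\{1+\tfrac12\sum_{l\ge1}a_l(\varepsilon_{2l}+\varepsilon_{2l+1})\Big\},
 \qquad
 D_2=\Big\{1+\tfrac12\sum_{l\ge1}b_l(\varepsilon_{2l}-\varepsilon_{2l+1})\Big\},
\]
where $a$ and $b$ range over nonnegative sequences with sum at most $1$. These are
closed convex sets of densities bounded by $2$. At stage $2k$, the constraint in
\eqref{eq:dual} says that $a_l=b_l=0$ for $l<k$ and $a_k=b_k$. In particular
$\Pi(\infty)=D_1\cap D_2=\{1\}$. The objective $\frac12\sum_{l\ge k}2^{-l}a_l$ is
maximized only at $a_k=1$. The market price is thus $1+\varepsilon_{2k}/2$, whose
$\L_1$ distance from $\Pi(\infty)$ is $1/2$ for every $k$.

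As $\L_1$ is separable here, each $D_i$ is an intersection of countably many
half-spaces. So Theorem \ref{th:norm} is false for countable intersections.
\end{example}

\begin{example}
Fix $1<q\le\infty$. Let $Z_1=Z_2=0$, $N_1=(\frac23,1]$, $N_2=(\frac12,\frac23]$
and
\[
 D_i=\{Y\in D_0:\|Y\|_q\le5,\ E[Y1_{N_i}]\le0\}.
\]
These sets are finitely specified, and every complete-market price vanishes on
$(\frac12,1]$. Let $I_m$ be the dyadic interval of length $2^{-m}$ containing
$\frac23$. That point divides $I_m$ into one third and two thirds. With
$c=2^{-m/p}$, the densities
\[
 Y_i=2(1-c)1_{[0,1/2]}+c\,1_{I_m\setminus N_i}/P(I_m\setminus N_i)
\]
therefore satisfy $\|Y_i\|_q\le2+3$. They are feasible, hence optimal, in
\eqref{eq:dual}. Their market price equals $2^{m/q}$ on $I_m$, so its $\L_q$
distance from $\Pi(\infty)$ is at least $1$.
\end{example}

\section{Incomplete Risk Markets: a common belief}
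\label{sec:common}

Throughout this section every $D_i$ is $\theta$-solid with $\theta=1$. The
\emph{untraded risk} of agent $i$ is $R_i^m=Z_i-E_mZ_i$. If $(Y_1,\dots,Y_n)$ is
feasible in \eqref{eq:dual} and $\pi=E_mY_i$, then
\begin{equation}
 \sumi E[Z_iY_i]=E[Z\pi]+\sumi E[R_i^mY_i]
 \qquad\text{and}\qquad E[Z\pi]\le v_\infty .
 \label{eq:split}
\end{equation}
The inequality holds because $\pi\cx Y_i$ by Jensen's inequality, so that
$\pi\in\bigcap_iD_i$.

\subsection{An error bound}

\begin{proposition}
\label{prop:rate}
Let $\delta_m=\sumi r_i(R_i^m)$. Then $0\le v_m-v_\infty\le\delta_m$. Suppose
further that the risk sets are spectral with distortions $g_i$, that $g=\min_ig_i$
has slope $M<\infty$ at $0$, and that $Z$ has a density bounded by $\ell$. Then
$\Pi(\infty)$ is a single point $Y_0$, and
\[
 \|\pi-Y_0\|_1\le2\sqrt{M\ell\,\delta_m}\qquad\text{for all }\pi\in\Pi(m).
\]
\end{proposition}

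\begin{proof}
For $\pi\in\Pi(m)$, \eqref{eq:split} gives
$(v_m-v_\infty)+(v_\infty-E[Z\pi])\le\delta_m$, and both brackets are nonnegative.
This proves the first claim.

The set $\bigcap_iD_i$ is spectral with distortion $g$. It contains $Y_0=g'(U)$,
where $U=1-F_Z(Z)$ is uniform and $g'$ is the right derivative. The remaining
claims follow once we show that
\begin{equation}
 E[Z(Y_0-Y)]\ge\frac{\|Y-Y_0\|_1^2}{4M\ell}
 \qquad\text{for all }Y\in\textstyle\bigcap_iD_i .
 \label{eq:HL}
\end{equation}
Strassen's theorem \cite{Strassen} says that two laws in convex order are the
marginals of a one-step martingale. As $Y\cx Y_0$, an extension of the probability
space carries a uniform variable $U'$ with $E[g'(U')|\F]=Y$. Let $\mu=-dg'$, a
measure on $(0,1)$ of mass at most $M$, and let
$e(u)=P(U<u\le U')=P(U'<u\le U)$. Then
\[
 \|Y-Y_0\|_1\le E|g'(U')-g'(U)|=2\int e\,d\mu .
\]
Choose $z_u$ with $P(Z>z_u)=u$, so that $\{U<u\}=\{Z>z_u\}$ almost surely. On an
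event of probability $e$ where $Z-z_u$ has one sign, the integral of $|Z-z_u|$ is
at least $\int_0^\infty(e-\ell x)_+\,dx=e^2/(2\ell)$. Applying this to both events
in the definition of $e(u)$ gives
\[
 E[Z(Y_0-Y)]=\int E\big[(Z-z_u)(1_{\{U<u\}}-1_{\{U'<u\}})\big]\,\mu(du)
 \ge\frac1\ell\int e^2\,d\mu .
\]
The Cauchy--Schwarz inequality now yields \eqref{eq:HL}.
\end{proof}

\begin{example}
The exponent $1/2$ is sharp. On $[0,1]$ let two $\mathrm{CVaR}_{1/2}$ agents have
$Z_1(\omega)=\omega$ and $Z_2=0$. Let $\F_m$ be generated by the Borel sets
disjoint from $J_m=[\frac12-2^{-m},\frac12+2^{-m}]$. Then
$R_1^m=(\omega-\frac12)1_{J_m}$ and $\delta_m=4^{-m}$. A market price $\pi$ is
constant on $J_m$, while $Y_0=2\cdot1_{[1/2,1]}$. Hence
$\|\pi-Y_0\|_1\ge2\cdot2^{-m}=2\sqrt{\delta_m}$.
\end{example}

\subsection{The first-order welfare loss and the limiting price}

From now on $P$ is also atomless. Let $\hat\Omega=\Omega\times(0,1)$ carry the
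product $\hat P$ of $P$ and Lebesgue measure, with expectation $\hat E$. We regard
random variables on $\Omega$ as random variables on $\hat\Omega$.

\begin{definition}
Let $0<h_m\to0$, and let $\rho_i^m(\omega,\cdot)$ be the conditional quantile
function of $R_i^m/h_m$ given $\F_m$. The completion is \emph{regular at scale
$h_m$} if, for each $i$, $\rho_i^m$ converges in $\L_p(\hat P)$ to a limit
$\rho_i$.
\end{definition}

Each $\rho_i(\omega,\cdot)$ can be taken nondecreasing and left-continuous, with
integral zero. Let $B_i$ be the event that it is strictly increasing.

\begin{example}
\label{ex:dyadic}
Let $\Omega=[0,1]^d$ with Lebesgue measure, let $\F_m$ be generated by the dyadic
cubes of side $h_m=2^{-m}$, and let each $Z_i$ lie in the Sobolev space $W^{1,p}$.
Then the completion is regular, and $\rho_i(\omega,\cdot)$ is the quantile
function of $\nabla Z_i(\omega)\cdot\zeta$, with $\zeta$ uniform on
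$[-\frac12,\frac12]^d$.

For $Z_i\in C^1([0,1]^d)$ this follows from Taylor's formula on each cube. The
general case follows by density. Indeed, passing to quantile functions does not
increase $\L_p$ distances, so by the Poincar\'e inequality $\rho_i^m$ and $\rho_i$
are Lipschitz functions of $Z_i\in W^{1,p}$, uniformly in $m$. Here
$B_i=\{\nabla Z_i\ne0\}$, and for $d=1$ we have
$\rho_i(\omega,u)=|Z_i'(\omega)|(u-\frac12)$.
\end{example}

Let $\hat D_i$ be the set of random variables on $\hat\Omega$ that have the law of
some element of $D_i$. The \emph{limit problem} is
\begin{equation}
\begin{split}
 \Gamma=\sup\quad&\sumi\hat E[\rho_iV_i]\\
 \text{s.t.}\quad&Y\in\Pi(\infty),\quad V_i\in\hat D_i,\quad
 \int_0^1V_i(\cdot,u)\,du=Y\quad\forall i .
\end{split}
\label{eq:limit}
\end{equation}
Let $\Pi^*\subseteq\Pi(\infty)$ be the set of those $Y$ that occur in optimal
solutions.

\medskip
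{\bf Interpretation.} The coordinate $\omega$ labels a very small bundle, and $u$
ranks the outcomes within it by an agent's untraded loss. All agents agree on the
price $Y(\omega)$ of the bundle. Within it, each moves weight towards her own bad
outcomes as far as her risk set allows.

\medskip
Call $Y\in D_i$ \emph{maximal in $D_i$} if every $Y'\in D_i$ with $Y\cx Y'$ has the
same law as $Y$.

\begin{theorem}
\label{th:first}
Let $P$ be atomless, let each $D_i$ be $1$-solid, and let the completion be regular
at scale $h_m$. For each $m$ let $(Y_1^m,\dots,Y_n^m)$ be optimal in
\eqref{eq:dual}, with market price $\pi_m$. Let $1\le s<q$.
\begin{enumerate}
\item[(a)] The supremum in \eqref{eq:limit} is attained, and
\[
 v_m=v_\infty+\Gamma h_m+o(h_m).
\]
Every weak limit of a subsequence of $(\pi_m)$ belongs to $\Pi^*$.
\item[(b)] If $P(B_1\cup\dots\cup B_n)=1$, then
$\inf_{Y\in\Pi^*}\|\pi_m-Y\|_s\to0$. If, in addition, every $D_i$ is of divergence
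type with $\theta=1$, then $\Pi^*$ is a single point, to which the whole sequence
$(\pi_m)$ converges in $\L_s$.
\item[(c)] Suppose that $\pi_m\to Y^*$ weakly. If $Y^*$ is maximal in $D_i$, then
$Y_i^m\to Y^*$ in $\L_s$. If it is not maximal and $\rho_i(\omega,\cdot)$ is
nonconstant for almost every $\omega$, then $\liminf_m\|Y_i^m-Y^*\|_1>0$.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:first}. For CVaR agents, the variables $V_i$ can be
eliminated.

\begin{corollary}
\label{cor:cvar}
In Theorem \ref{th:first}, let agent $i$ use $\mathrm{CVaR}_{\beta_i}$. Then
$\Gamma$ and $\Pi^*$ are the optimal value and the optimal set of
\[
 \max_{Y\in\Pi(\infty)}\ \sumi
 E\Big[\beta_i^{-1}\int_{1-\beta_iY}^1\rho_i(\cdot,u)\,du\Big].
\]
In Example \ref{ex:dyadic} with $d=1$, this objective is
$\frac12\sumi E\big[|Z_i'|\,Y(1-\beta_iY)\big]$.
\end{corollary}

\begin{proof}
Given $Y$, the constraints on $V_i(\omega,\cdot)$ are that it takes values in
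$[0,\beta_i^{-1}]$ and has integral $Y(\omega)$. Since $\rho_i(\omega,\cdot)$ is
nondecreasing, $V_i=\beta_i^{-1}1_{\{u>1-\beta_iY\}}$ is optimal. The last claim
follows from $\int_{1-a}^1(u-\frac12)\,du=a(1-a)/2$.
\end{proof}

The remaining examples have two CVaR agents on $[0,1]$ with the dyadic filtration.

\begin{example}
\label{ex:source}
Take $Z_1=2\omega$ and $Z_2=1-\omega$, as in \cite[Example 7]{KPRZ}, with
$\beta_1=\frac15$ and $\beta_2=\frac14$. The complete-market price is
$Y_0=4\cdot1_{[3/4,1]}$, and Corollary \ref{cor:cvar} gives
\[
 v_m-v_\infty=\tfrac15\,2^{-m}+o(2^{-m}).
\]
The density $Y_0$ is maximal in $D_2$ but not in $D_1$. So the market price and the
private price of the less risk-averse agent 2 converge to $Y_0$ in $\L_1$. The
private price of agent 1 does not.
\end{example}

\begin{example}
Let $Z_1=-Z_2=\omega^2$ and $\beta_1=\beta_2=\beta<\frac12$. There is no aggregate
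risk, so every element of the risk set is a complete-market price. Upper
semicontinuity then places no restriction on the limit. By Theorem
\ref{th:first}(b), however, the market prices converge in $\L_1$ to the maximizer
of $E[2\omega Y(1-\beta Y)]$. Using a multiplier $2\lambda$ for the constraint
$E[Y]=1$ and maximizing pointwise, we find
\[
 Y^*(\omega)=\frac1{2\beta}\Big(1-\frac\lambda\omega\Big)_+ ,
\]
where $\lambda\in(0,1)$ is the unique solution of
$1-\lambda+\lambda\log\lambda=2\beta$.
\end{example}

\begin{example}
Without regularity the market prices need not converge, even weakly. Let
$\beta_1=\beta_2=\frac14$ and $Z_1=-Z_2=\sum_{k\ge2}\varepsilon_k1_{I_k}/k!$, where
$I_k$ is the left half of $[0,1]$ for even $k$ and the right half for odd $k$.
Along the stages $m$ of one parity, the completion is regular at scale
$1/(m+1)!$, with $\rho_i=1_I(\omega)\operatorname{sign}(u-\frac12)$ and
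$I=I_{m+1}$. The objective in Corollary \ref{cor:cvar} is $2E[1_I\min(Y,4-Y)]$,
whose only maximizer is $2\cdot1_I$. The even and odd stages therefore have
different limits. So convergence to a set in Theorem \ref{th:norm} cannot be
replaced by convergence to a point.
\end{example}

\appendix

\section{Proof of Theorem \ref{th:norm}}
\label{app:norm}

We use the fundamental theorem on Young measures (see \cite{Balder,Valadier}) in
the following form.

\begin{proposition}
\label{prop:young}
Let $(X^k)$ be a uniformly integrable sequence of nonnegative random variables on
a probability space. There are a subsequence and a probability kernel
$\nu=(\nu_\omega)$ on $[0,\infty)$ such that, along the subsequence,
\[
 E[\phi(\cdot,X^k)]\to E\Big[\int\phi(\cdot,y)\,\nu(dy)\Big]
\]
whenever $\phi(\omega,y)$ is measurable in $\omega$, continuous in $y$, and
satisfies $|\phi(\omega,y)|\le\psi(\omega)+cy$ for some $\psi\in\L_1$ and some
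constant $c$.
\end{proposition}

We say that the subsequence \emph{generates} $\nu$. Its weak limit $X$ is the mean
of $\nu$. Taking $\phi=1_B|y-X|$ shows that it converges in $\L_1(B)$ if
$\nu_\omega$ is a point mass for almost every $\omega\in B$.

The first lemma describes a truncation that preserves the mean and leaves a
definite margin in the convex order.

\begin{lemma}
\label{lem:clip}
Let $\mu$ be a probability on $[0,\infty)$ with finite mean $\bar y$. Put
\[
 C(x)=\int(y-x)_+\,\mu(dy),\qquad G(x)=C(x)-(\bar y-x)_+ ,
\]
so that $G\ge0$ and $2G(\bar y)=\int|y-\bar y|\,d\mu$. Let $0<\tau<G(\bar y)$, let
$a$ and $b$ be the infimum and supremum of $\{G>\tau\}$, and let
$T(y)=\min(\max(y,a),b)$. Then $\tau\le a<\bar y<b<\infty$, and
\[
 \int T\,d\mu=\bar y,\qquad\int|T(y)-y|\,d\mu=2\tau,\qquad
 \int(T(y)-x)_+\,d\mu=C(x)-\min(G(x),\tau).
\]
Moreover, $G\ge\tau$ on $[a,b]$ and $G\ge\tau/2$ on $[a-\tau/2,\,b+\tau/2]$.
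\end{lemma}

\begin{proof}
For $x\le\bar y$ we have $G(x)=\int(x-y)_+\,d\mu\le x_+$, which is nondecreasing.
For $x\ge\bar y$ we have $G(x)=C(x)$, which decreases to $0$. Also $G$ is
$1$-Lipschitz. Hence $G(a)=G(b)=\tau$, and the inequalities for $a$, $b$ and $G$
follow. The first two integrals follow from $T(y)=y+(a-y)_+-(y-b)_+$. For
$x\in[a,b]$, the third follows from $(T(y)-x)_+=(y-x)_+-(y-b)_+$. For other $x$,
both sides equal $(\bar y-x)_+$.
\end{proof}

\begin{lemma}
\label{lem:closure}
Let $K$ be $\theta$-solid, let $Y^k\in K$, and let $Y\in D_0$. If
$H_\theta(Y,t)\le\liminf_kH_\theta(Y^k,t)$ for every $t\ge0$, then $Y\in K$.
\end{lemma}

\begin{proof}
If $Y=\theta$, then $H_\theta(Y,t)=(1-t)_+\le H_\theta(Y^1,t)$ and we are done.
Otherwise apply Lemma \ref{lem:clip}, with small $\tau$, to the law of $Y/\theta$
under $\theta\,dP$. Put $Y'=\theta\,T(Y/\theta)\in D_0$. Then $H_\theta(Y',t)$
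equals $H_\theta(Y,t)-\tau$ on $[a,b]$ and $(1-t)_+$ elsewhere. The functions
$H_\theta$ are $1$-Lipschitz and $[a,b]$ is compact, so
$H_\theta(Y',\cdot)\le H_\theta(Y^k,\cdot)$ for large $k$. Thus $Y'\in K$. Since
$\|Y'-Y\|_1=2\tau$ and $K$ is closed, $Y\in K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:norm}]
All prices lie in a bounded subset of $\L_q$, so by interpolation it suffices to
treat $s=1$. Suppose the claim is false. Then there are $\tau>0$, stages
$m_k\to\infty$ and optimal solutions $(Y_1^k,\dots,Y_n^k)$ of \eqref{eq:dual}
whose market prices $\pi^k$ have $\L_1$ distance at least $5\tau$ from
$\Pi(\infty)$. Pass to a subsequence along which $(\pi^k)$ generates a Young
measure $\nu$. Its mean $\bar Y$ lies in $\Pi(\infty)$ by Lemma \ref{lem:weak}.
Let $C_\omega$ and $G_\omega$ be the functions of Lemma \ref{lem:clip} for
$\mu=\nu_\omega$; we usually suppress $\omega$. We will construct
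$X^k\in\Pi(\infty)$ with $\limsup_k\|X^k-\pi^k\|_1\le4\tau$.

\medskip
\emph{Step 1: a test for the solid constraints.}
Let $K$ be a $\theta$-solid set in the description of $D_i$. By the conditional
Jensen inequality,
\begin{align*}
 H_\theta(\pi^k,t)
 &\le E[(\pi^k-tE_{m_k}\theta)_+]+t\|\theta-E_{m_k}\theta\|_1\\
 &\le H_\theta(Y_i^k,t)+t\|\theta-E_{m_k}\theta\|_1 .
\end{align*}
The left side tends to $E[C(t\theta)]$, and the last term tends to $0$. By Lemma
\ref{lem:closure}, a density $X\in D_0$ therefore belongs to $K$ if
\begin{equation}
 H_\theta(X,t)\le E[C(t\theta)]\qquad\text{for all }t\ge0 .
 \label{eq:test}
\end{equation}

\emph{Step 2: a finite partition.}
Let $A^0=\{\omega:G_\omega(\bar Y(\omega))>\tau\}$. For $\omega\in A^0$, Lemma
\ref{lem:clip} gives $a(\omega)$, $b(\omega)$ and $T_\omega$. These are measurable,
because the infimum and supremum defining $a$ and $b$ can be taken over the
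rationals. Let $\Theta$ be the finite set of all beliefs used to describe the risk
sets. For $\theta\in\Theta$ and $\omega\in A^0$, let $t_\theta^-(\omega)$ and
$t_\theta^+(\omega)$ be the first rationals, in a fixed enumeration, for which
\begin{equation}
 a-\tfrac\tau2\le t_\theta^-\theta\le a-\tfrac\tau4,\qquad
 b+\tfrac\tau4\le t_\theta^+\theta\le b+\tfrac\tau2 .
 \label{eq:cells}
\end{equation}
The values of $(t_\theta^\pm)_{\theta\in\Theta}$ divide $A^0$ into countably many
measurable cells. Choose finitely many cells $A_1,\dots,A_N$ of positive
probability whose union $A$ satisfies $E[G(\bar Y)1_{A^0\setminus A}]\le\tau$. This
is possible because $G(\bar Y)\le\bar Y$. We allow $N=0$.

\medskip
\emph{Step 3: construction of $X^k$.}
Put $\xi^k=1_A(T(\pi^k)-\bar Y)$. Since $|\xi^k|\le|\pi^k-\bar Y|$, this sequence
is bounded in $\L_q$. Since $\int T\,d\nu=\bar Y$ on $A$, it converges weakly to
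$0$.

Let $e_1,\dots,e_J$ be a basis of the subspace of $\L_p$ spanned by
$1_{A_1},\dots,1_{A_N}$, by $Z1_A$, and by $f1_A$ for all the functions $f$ in the
half-space constraints. By linear independence there are bounded
$\psi_1,\dots,\psi_J$, vanishing off $A$, with $E[e_j\psi_l]$ equal to $1$ for
$j=l$ and to $0$ otherwise. Define
\[
 \eta^k=\sum_{j=1}^JE[e_j\xi^k]\,\psi_j,\qquad X^k=\bar Y+\xi^k-\eta^k .
\]
Then $\|\eta^k\|_\infty\to0$. Also $X^k=\bar Y$ off $A$, and
$E[e_jX^k]=E[e_j\bar Y]$ for all $j$. For large $k$,
\begin{equation}
 0<a-\tfrac\tau4\le X^k\le b+\tfrac\tau4\qquad\text{on }A .
 \label{eq:range}
\end{equation}
For such $k$, it follows that $X^k\in D_0\cap\L_q$, that $X^k$ satisfies all the
half-space constraints, and that $E[ZX^k]=v_\infty$.

\medskip
\emph{Step 4: $X^k$ satisfies the solid constraints.}
Fix $\theta\in\Theta$ and a cell $A_j$. On this cell $t^\pm=t_\theta^\pm$ are
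constants. We claim that for large $k$,
\begin{equation}
 E[(X^k-t\theta)_+1_{A_j}]\le E[C(t\theta)1_{A_j}]\qquad\text{for all }t\ge0 .
 \label{eq:cellbound}
\end{equation}
If $t\ge t^+$, the left side is $0$ by \eqref{eq:cells} and \eqref{eq:range}. If
$t\le t^-$, the same inequalities show that it equals
$E[(X^k-t\theta)1_{A_j}]=E[(\bar Y-t\theta)1_{A_j}]$, which is at most the right
side. If $t\in[t^-,t^+]$, then $t\theta\in[a-\tau/2,\,b+\tau/2]$ on $A_j$, and
Lemma \ref{lem:clip} gives
\begin{align*}
 \lim_kE[(X^k-t\theta)_+1_{A_j}]
 &=E\Big[1_{A_j}\int(T(y)-t\theta)_+\,\nu(dy)\Big]\\
 &\le E[C(t\theta)1_{A_j}]-\tfrac\tau2P(A_j).
\end{align*}
The convergence is uniform on $[t^-,t^+]$, since all these functions of $t$ are
$1$-Lipschitz. This proves \eqref{eq:cellbound}.

Off $A$ we have $(X^k-t\theta)_+=(\bar Y-t\theta)_+\le C(t\theta)$. Summing over
the cells and the complement of $A$ gives \eqref{eq:test} for $X^k$. There are
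finitely many cells and beliefs, so for large $k$ the density $X^k$ belongs to
every $D_i$. By Step 3 it belongs to $\Pi(\infty)$.

\medskip
\emph{Step 5: the distance.}
By Proposition \ref{prop:young}, Lemma \ref{lem:clip} and the choice of $A$,
\begin{align*}
 \lim_k\|X^k-\pi^k\|_1
 &=E\Big[1_A\int|T(y)-y|\,d\nu\Big]
   +E\Big[1_{\Omega\setminus A}\int|y-\bar Y|\,d\nu\Big]\\
 &\le2\tau P(A)+2\tau P(\Omega\setminus A^0)+2E[G(\bar Y)1_{A^0\setminus A}]
 \le4\tau .
\end{align*}
This contradicts the choice of $(\pi^k)$.
\end{proof}

\section{Proof of Theorem \ref{th:first}}
\label{app:first}

Call a law \emph{$i$-admissible} if some element of $D_i$ has that law. By
solidity, $D_i$ contains every random variable on $\Omega$ whose law is
$i$-admissible. As $P$ is atomless, any pair of elements of $\hat D_i$ has a copy
on $\Omega$ with the same joint law. It follows that $\hat D_i$ is convex.

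The \emph{average law} of a kernel is its integral over the underlying probability
space. If a sequence with $i$-admissible laws generates a Young measure, then the
average law of that measure is $i$-admissible. To see this, realize all these laws
on $\Omega$ and apply Lemma \ref{lem:closure} with $\theta=1$. In particular
$\hat D_i$ is closed in $\L_1(\hat P)$. Being convex, it is closed under weak
limits.

The next lemma shows that randomization is never optimal on $B_i$.

\begin{lemma}
\label{lem:pure}
Let $(Y,V_1,\dots,V_n)$ be optimal in \eqref{eq:limit}. Let $\nu$ be a kernel from
$\hat\Omega$ to $[0,\infty)$ with mean $V_i$ and $i$-admissible average law. Then
$\nu_{\omega,u}$ is a point mass for almost every $(\omega,u)\in B_i\times(0,1)$.
\end{lemma}

\begin{proof}
Let $V'(\omega,\cdot)$ be the quantile function of $\int_0^1\nu_{\omega,u}\,du$.
Then $V'\in\hat D_i$ and $\int_0^1V'\,du=Y$, so optimality gives
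$\hat E[\rho_i(V'-V_i)]\le0$.

For fixed $\omega$ and $y>0$, put $w(u)=\nu_{\omega,u}((y,\infty))$ and
$w'(u)=1_{\{V'(\omega,u)>y\}}$. Both functions take values in $[0,1]$, they have the
same integral, and $w'$ is the indicator of an interval ending at $1$. Since
$\rho_i(\omega,\cdot)$ is nondecreasing,
\[
 \int_0^1\rho_i(\omega,u)\,(w'(u)-w(u))\,du\ge0 .
\]
For $\omega\in B_i$, equality forces $w=w'$ almost everywhere. The integral of the
left side over $y$ and $\omega$ is $\hat E[\rho_i(V'-V_i)]$, by Fubini's theorem,
which applies because $\rho_i\in\L_p$ and $V',V_i\in\L_q$. So equality holds for
almost all $(\omega,y)$. Hence, for almost every $(\omega,u)\in B_i\times(0,1)$, we
have $\nu_{\omega,u}((y,\infty))\in\{0,1\}$ for almost every $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:first}]
As before, it suffices to treat $s=1$.

\medskip
\emph{Part (a), lower bound.}
Let $(Y,V_1,\dots,V_n)$ be feasible in \eqref{eq:limit}. Fix $i$ and $m$, and let
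$F(\omega,\cdot)$ be the conditional distribution function of $R=R_i^m$ given
$\F_m$. On $\hat\Omega$ define the distributional transform
\[
 U(\omega,w)=(1-w)F(\omega,R(\omega)-)+wF(\omega,R(\omega)).
\]
Conditionally on $\F_m$ it is uniform, and $R=h_m\rho_i^m(\cdot,U)$ almost surely
(apply \cite{Ruschendorf} to the conditional law). Let
$V_i^m=\hat E[V_i\,|\,\F_m\otimes\mathcal B]$, where $\mathcal B$ is the Borel
$\sigma$-field of $(0,1)$, and put
\[
 X_i^m(\omega)=\int_0^1V_i^m(\omega,U(\omega,w))\,dw .
\]
The map $(\omega,w)\mapsto(\omega,U)$ has distribution $\hat P$ on
$\F_m\otimes\mathcal B$. Two uses of Jensen's inequality therefore give
$X_i^m\cx V_i^m\cx V_i$, so $X_i^m\in D_i$. For the same reason,
\[
 E_mX_i^m=E_mY,\qquad
 E[R_i^mX_i^m]=h_m\hat E[\rho_i^mV_i^m]=h_m\hat E[\rho_i^mV_i].
\]
Thus $(X_1^m,\dots,X_n^m)$ is feasible in \eqref{eq:dual}. Since
$E[Z\,E_mY]=v_\infty-\sum_iE[R_i^m(Y-E_mY)]$, identity \eqref{eq:split} yields
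\[
 \frac{v_m-v_\infty}{h_m}\ge\sumi\hat E[\rho_i^mV_i]
 -\sumi E\Big[\frac{R_i^m}{h_m}(Y-E_mY)\Big].
\]
The variable $R_i^m/h_m$ has the law of $\rho_i^m$. For any $c>0$, the $i$th term
of the last sum is therefore at most
\[
 c\,\|Y-E_mY\|_1+2\|Y\|_q\,\big\|\rho_i^m1_{\{|\rho_i^m|>c\}}\big\|_p
\]
in absolute value. The family $|\rho_i^m|^p$ is uniformly integrable. Letting
$m\to\infty$ and then $c\to\infty$ shows that the last sum tends to $0$. Taking the
supremum over feasible points, we obtain
$\liminf_m(v_m-v_\infty)/h_m\ge\Gamma$.

\medskip
\emph{Part (a), upper bound.}
Let $\tilde Y_i^m(\omega,\cdot)$ be the conditional quantile function of $Y_i^m$
given $\F_m$. The pairs $(\tilde Y_i^m,\pi_m)$ and $(Y_i^m,\pi_m)$ have the same
law. In particular $\tilde Y_i^m\in\hat D_i$. Also
$\int_0^1\tilde Y_i^m\,du=\pi_m$. By \eqref{eq:split} and the Hardy--Littlewood
inequality, applied conditionally on $\F_m$,
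\begin{equation}
 \frac{v_m-v_\infty}{h_m}\le\sumi\hat E[\rho_i^m\tilde Y_i^m].
 \label{eq:upper}
\end{equation}
Every subsequence has a further subsequence along which
$(\pi_m,\tilde Y_1^m,\dots,\tilde Y_n^m)$ converges weakly to some
$(Y,V_1,\dots,V_n)$. This point is feasible in \eqref{eq:limit}, by Lemma
\ref{lem:weak} and the closedness of $\hat D_i$. Along that subsequence, the right
side of \eqref{eq:upper} tends to $\sum_i\hat E[\rho_iV_i]\le\Gamma$. Together with
the lower bound, this shows that $(v_m-v_\infty)/h_m\to\Gamma$ and that every such
weak limit is optimal in \eqref{eq:limit}. This proves (a).

\medskip
\emph{Part (b).}
From any subsequence, extract one along which each $(\tilde Y_i^m)$ generates a
Young measure on $\hat\Omega$. The means $V_i$ of these measures, together with the
weak limit $Y$ of $\pi_m$, form an optimal solution of \eqref{eq:limit}. Lemma
\ref{lem:pure} applies to each of these measures, so
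\[
 E[|\pi_m-Y|1_{B_i}]\le\hat E[|\tilde Y_i^m-V_i|1_{B_i}]\to0 .
\]
The events $B_i$ cover $\Omega$ up to a null set, so $\pi_m\to Y\in\Pi^*$ in $\L_1$
along the extracted subsequence. This proves the first claim.

Now let the risk sets be of divergence type, and let $(Y,V_1,\dots,V_n)$ and
$(Y',V_1',\dots,V_n')$ both be optimal. By convexity, so is their midpoint. The
kernel that puts mass $\frac12$ on each of $V_i$ and $V_i'$ has $i$-admissible
average law, because the constraints $E[\phi(\cdot)]\le c_\phi$ are linear in the
law. Lemma \ref{lem:pure}, applied to the midpoint, gives $V_i=V_i'$ on
$B_i\times(0,1)$. Hence $Y=Y'$ on every $B_i$, and so almost surely.

\medskip
\emph{Part (c).}
By Lemma \ref{lem:weak}, $Y_i^m\to Y^*$ weakly. Suppose that $Y^*$ is maximal in
$D_i$, and let a subsequence of $(Y_i^m)$ generate a Young measure $\nu$ on
$\Omega$. Its average law is $i$-admissible and dominates the law of $Y^*$ in the
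convex order, so the two laws agree. For the strictly convex function
$\phi(y)=\sqrt{1+y^2}$ we thus have $E[\int\phi\,d\nu]=E[\phi(Y^*)]$. This forces
$\nu$ to be the point mass at $Y^*$. Every subsequence has a further subsequence of
this kind, so $Y_i^m\to Y^*$ in $\L_1$.

Finally, suppose that $Y^*\cx Y'$ for some $Y'\in D_i$ with a different law.
Strassen's theorem gives a kernel $(\kappa_y)$, with $\kappa_y$ of mean $y$, that
carries the law of $Y^*$ to that of $Y'$. Let $V'(\omega,\cdot)$ be the quantile
function of $\kappa_{Y^*(\omega)}$. Then $V'\in\hat D_i$ and
$\int_0^1V'\,du=Y^*$, and $V'(\omega,\cdot)$ is nonconstant with positive
probability. Two nonconstant nondecreasing functions of a uniform variable have
positive covariance. As $\int_0^1\rho_i\,du=0$, we get $\hat E[\rho_iV']>0$.

If $\|Y_i^m-Y^*\|_1\to0$ along a subsequence, then along it
\[
 \|\tilde Y_i^m-\pi_m\|_1=\|Y_i^m-E_mY_i^m\|_1
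 \le2\|Y_i^m-Y^*\|_1+\|Y^*-E_mY^*\|_1\to0 .
\]
The proof of (a) then gives an optimal solution of \eqref{eq:limit} with
$Y=V_i=Y^*$, for which $\hat E[\rho_iV_i]=0$. Replacing $V_i$ by $V'$ increases the
objective, a contradiction.
\end{proof}

\end{document}
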